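# The Limits of Clipping Over the Air: Exact Rates for Memoryless Rules Under Light-Tailed Fading and Stable Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median anchored clipping (MAC) protects over-the-air federated learning from symmetric $\alpha$-stable interference by applying the same nonlinear map to every received gradient. We determine how well any such map can do when the fading law is unknown and bounded or sub-Gaussian. For smooth non-convex losses with bounded local gradients, at least four clients, $d$ parameters and sufficiently many rounds $K$, the optimal average squared gradient norm has order $\sqrt{dV_K/K}$. Under bounded fading, $V_K$ is $1$ for $\alpha<1$, $\log\log K$ for $\alpha=1$, and $(\log K/\log\log K)^{(\alpha-1)(2-\alpha)/\alpha}$ for $1<\alpha<2$. Thus only the heaviest tails permit the rate $K^{-1/2}$, and the hardest tail index is $\sqrt2$. Under sub-Gaussian fading, $V_K=(\log K)^{1-\alpha/2}$. A deconvolved clipping map attains these rates. The best-tuned MAC is polynomially slower for $1<\alpha<2$, odd $d\ge7$ and thresholds in its prescribed range. For losses that are strongly convex on a ball, the optimal rate among all server algorithms is $V_K/K$.

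## I. Introduction

In over-the-air federated learning (OTA FL), clients transmit their gradients simultaneously and the channel adds them. This saves bandwidth, but the server receives a distorted sum. Each gradient is multiplied by a fading gain, and impulsive interference is added. The interference is commonly modeled as symmetric $\alpha$-stable ($S\alpha S$) [2].

Li et al. [1] proposed MAC, which clips the entries of the received vector around their median. They argue that, for every tail index, its residual error can be reduced by lowering the learning rate. Their analysis replaces the fading gains by their mean. With heterogeneous clients, however, fading creates skewed noise even at a stationary point, and a nonlinear map turns skewness into bias.

Existing theory does not determine the cost of this bias. Under a bound on the noise moment of order $\gamma\in(1,2]$, the optimal non-convex rate is $K^{-(2\gamma-2)/(3\gamma-2)}$ [3], and stable interference requires $\gamma<\alpha$. Variance reduction under heavy-tailed communication noise is studied in [4]. Symmetric noise permits the rate $K^{-1/2}$ up to logarithms [5], [6]. So does identically distributed asymmetric noise, given a noiseless reference gradient [6]. Fading noise is in general of neither kind. Puchkin et al. [7] allow an asymmetric component in convex problems, at a polynomial cost in the rate. Lower bounds are known for norm clipping at a fixed level [8], [9] and for stochastic gradient descent [10], but they concern particular updates.

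This paper optimizes over all post-processing maps. For $\alpha\ge1$, the mean response of a finite-variance map is analytic. If it is almost linear over the range of the signal, it must stay almost linear far outside that range, where it lets impulses through. Quantifying this effect gives the following results, with $V_K$ as in Table I.

- We construct an entrywise map with rate $\sqrt{dV_K/K}$ under the loss assumptions of [1], for bounded or sub-Gaussian fading.
- With at least four clients and $K$ large, we prove a matching lower bound for every measurable update map that is the same in all rounds.
- For losses that are strongly convex on a ball, we show that no server algorithm avoids the factor $V_K$, even if it knows the fading law.
- For $1<\alpha<2$ and odd $d\ge7$, we show that MAC is polynomially suboptimal at every learning rate and every threshold allowed in [1].

Several of our tools come from statistics. Deconvolution kernels are due to Stefanski and Carroll [11], and linear functionals in the convolution model are studied in [12]. Meister [13] exploits compact support in deconvolution. Our use of minimax duality together with complex analysis follows Polyanskiy and Wu [14].

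## II. System Model

### A. Setting

A server and $N\ge4$ clients minimize $f=\frac1N\sum_{n=1}^Nf_n$ over $\mathbb R^d$, starting at $w_0=0$. The local losses are differentiable and satisfy the assumptions of [1].

**Assumption 1.** *$f$ has a minimizer $w^*$, and $f(0)-f(w^*)\le\Delta$.*

**Assumption 2.** *$f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\frac L2\|w'-w\|^2$ for all $w,w'$.*

**Assumption 3.** *$\|\nabla f_n(w)\|\le G$ for all $n$ and $w$.*

### B. Training Over the Air

In round $k$, the server broadcasts $w_k$ and receives

$$g_k=\frac1N\sum_{n=1}^Nh_{n,k}\nabla f_n(w_k)+\xi_k .\tag{1}$$

The entries of $\xi_k$ have characteristic function $e^{-|\tau\omega|^\alpha}$, where $0<\alpha<2$. Dividing the losses by $\tau$, we take $\tau=1$. All gains and interference entries are independent. Each client's gain is nonnegative, has mean one, and has the same law in every round.

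For a fixed $H\ge2$, we consider two classes of laws:

- *bounded fading*, where $h\le H$;
- *sub-Gaussian fading*, where $\mathbb E e^{h^2/H^2}\le2$.

The second class contains the Rayleigh law used in the experiments of [1]. An *instance* consists of local losses satisfying Assumptions 1–3 and fading laws from the chosen class.

### C. Memoryless Rules

**Definition 1.** *A memoryless rule is a measurable map $\Psi:\mathbb R^d\to\mathbb R^d$, run as $w_{k+1}=w_k-\Psi(g_k)$. Its error is*

$$\mathcal E_K(\Psi)=\sup_{\text{instances}}\ \frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(w_k)\|^2 .$$

The learning rate is part of $\Psi$. The map may couple the entries, and it may depend on $K$ and on every parameter above, but not on the instance.

Write $T_C(x)=\operatorname{sgn}(x)\min\{|x|,C\}$. Then MAC is the rule

$$\Psi(g)_i=\eta\,[\operatorname{med}(g)+T_C(g_i-\operatorname{med}(g))].$$

Norm clipping, normalization and sign descent with constant learning rates are also memoryless.

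The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $(\alpha,G,H,N)$. The symbols $O,\Omega,\Theta$ may depend on all fixed parameters, and $\tilde O$ also hides powers of $\log K$. Throughout, $K$ exceeds a threshold that depends only on the fixed parameters.

## III. Deconvolved Clipping

### A. Proposed Method

Let $p$ be the density of one interference entry. For $\alpha>1$, let $q=\alpha/(\alpha-1)$. We choose an even probability density $\kappa$ whose Fourier transform satisfies

$$|\hat\kappa(\omega)|+|\hat\kappa'(\omega)|\lesssim e^{-2|\omega|^\alpha}.\tag{2}$$

Table I lists the choices, and Appendix B constructs them. In every row, $V_K\asymp C^{2-\alpha}$.

**Table I. The factor $V_K$ and the design parameters.**

| Fading | $\alpha$ | $V_K$ | Kernel $\kappa$ | Order of $C$ |
|---|---|---|---|---|
| bounded | $(0,1)$ | $1$ | compactly supported | $1$ |
| bounded | $1$ | $\log\log K$ | $\propto e^{-\cosh(x/2)}$ | $\log\log K$ |
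| bounded | $(1,2)$ | $\big(\frac{\log K}{\log\log K}\big)^{(\alpha-1)(2-\alpha)/\alpha}$ | entire, with decay $e^{-c\lvert x\rvert^q}$ | $\big(\frac{\log K}{\log\log K}\big)^{1/q}$ |
| sub-Gaussian | $(0,2)$ | $(\log K)^{1-\alpha/2}$ | Gaussian | $\sqrt{\log K}$ |

A scalar map $\psi_K$ is built before training, in three steps.

*1) Clipping:* Start from $T_C$.

*2) Deconvolution:* Convolve $T_C$ with the signed kernel $\rho$ defined by $\hat\rho(\omega)=\hat\kappa(\omega)e^{|\omega|^\alpha}$. Since $\rho*p=\kappa$, the result has the mean response that clipping would have under light-tailed noise of density $\kappa$.

*3) Flattening:* In the third row of Table I only, add the trigonometric polynomial (11). It cancels the low-order Taylor coefficients of the bias.

The server then runs $w_{k+1}=w_k-\eta\psi_K(g_k)$, applying $\psi_K$ to each entry.

### B. Convergence Analysis

**Lemma 1.** *For every instance and every entry $i$,*

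$$\big|\mathbb E[\psi_K(g_{k,i})\mid w_k]-\partial_if(w_k)\big|\le 1/K,\qquad \mathbb E[\psi_K(g_{k,i})^2\mid w_k]\lesssim V_K .$$

*Proof:* See Appendix B.

**Theorem 1.** *With $\eta=\sqrt{\Delta/(LdV_KK)}$, deconvolved clipping satisfies*

$$\mathcal E_K(\eta\psi_K)\lesssim\sqrt{L\Delta\,d\,V_K/K}.$$

*Proof:* See Appendix C.

## IV. Lower Bounds

For a scalar map $\psi$ with $\|\psi\|_p^2:=\int\psi^2p<\infty$, define its mean response and its departure from linearity by

$$m_\psi=\psi*p,\qquad \Gamma_\psi(x)=2m_\psi(x)-m_\psi(2x).$$

Put $\lambda=G/(2N)$ and $\delta=K^{-1/20}$. Let $B=\lambda$ for bounded fading and $B=\frac\lambda4\sqrt{\log K}$ for sub-Gaussian fading. The next lemma supplies a mean-zero fluctuation that imitates a shift of the gradient.

**Lemma 2.** *There is a mean-zero random variable $Y\in[-\lambda,B]$ such that every odd $\psi$ with $\|\psi\|_p<\infty$ satisfies*

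$$\big|m_\psi'(0)-\delta^{-1}\mathbb E\Gamma_\psi(Y)\big|\lesssim V_K^{-1/2}\|\psi\|_p .$$

*Proof:* See Appendix D.

**Theorem 2.** *Every memoryless rule satisfies*

$$\mathcal E_K(\Psi)\gtrsim\sqrt{L\Delta\,d\,V_K/K}.$$

*This holds even if the supremum is restricted to convex, $4L$-smooth local losses and a fading law common to all clients.*

*Proof:* See Appendix E.

**Remark 1.** Theorems 1 and 2 match in $K$, $d$, $L$ and $\Delta$. Under bounded fading, memoryless rules attain $O(K^{-1/2})$ exactly when $\alpha<1$. The exponent $(\alpha-1)(2-\alpha)/\alpha=3-\alpha-2/\alpha$ is largest at $\alpha=\sqrt2$.

**Remark 2.** The bound printed in [1, Theorem 1] has a residual of order $\eta^2$, which would give the rate $K^{-2/3}$. The last step of its proof omits a division by a factor of order $\eta$, and restoring that factor gives $K^{-1/2}$. Theorem 2 excludes the first rate for every $\alpha$. It excludes the second, uniformly over the fading class, in the last three rows of Table I.

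The factor $V_K$ also constrains servers with unlimited memory.

**Theorem 3.** *Fix $0<\mu\le L$ and $0<\varrho\le G/(8\mu)$. Consider the instances in which $f$ is $\mu$-strongly convex on the ball $\|w\|\le\varrho$ and this ball contains $w^*$. Over all randomized adaptive servers that make $K$ queries to (1) and output a point $\hat w$,*

$$\inf_{\text{servers}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat w)\|^2=\Theta(V_K/K).$$

*For each $K$, the lower bound holds with one fading law, common to all clients and known to the server.*

*Proof:* See Appendix F.

Finally, we compare MAC with the optimum, over the range of thresholds required in [1].

**Theorem 4.** *Let $1<\alpha<2$ and let $d\ge7$ be odd. In either fading class, uniformly over $\eta>0$ and $C>\sqrt2G$, MAC has error*

$$\Omega\big(K^{-(4+2\alpha)/(10+3\alpha)}\big).$$

*Proof:* See Appendix G.

**Remark 3.** At the default value $\alpha=3/2$ of [1], this bound is $K^{-14/29}$. The optimal memoryless rate is $K^{-1/2}(\log K/\log\log K)^{1/12}$ under bounded fading and $K^{-1/2}(\log K)^{1/8}$ under sub-Gaussian fading.

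## V. Conclusion

We found the exact convergence order of the best memoryless rule for OTA FL under stable interference and bounded or sub-Gaussian fading. Deconvolution removes the polynomial loss established for MAC, and the remaining factor cannot be removed.

The results are asymptotic and worst-case. The hard fading laws depend on $K$, so we claim no lower bound for a channel known to be exactly Rayleigh. Whether servers with memory must also pay $V_K$ on general non-convex losses remains open.

## Appendix

Appendix A collects the analytic facts and the hard instances. Appendices B–G prove the results in the order stated. We write $V=V_K$, $e_i$ for the $i$-th coordinate vector, and $\Pi_r$ for projection onto the centered ball of radius $r$.

### A. Prerequisites

**The stable density.** The density $p$ is even, smooth and positive. As $x\to+\infty$, it satisfies $p^{(j)}(x)\sim(-1)^jc_jx^{-1-\alpha-j}$ with $c_j>0$ [15, ch. 2]. Hence, for $j=0,1,2$,

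$$|p^{(j)}(y-x)|\lesssim(1+|x|)^3p(y),\qquad |m_\psi^{(j)}(x)|\lesssim(1+|x|)^3\|\psi\|_p .\tag{3}$$

Since $p*p$ is a dilate of $p$, Jensen's inequality gives

$$\int m_\psi^2\,p\le\int\psi^2\,(p*p)\lesssim\|\psi\|_p^2 .\tag{4}$$

If $\alpha=1$, then $|p(x+iy)|\le\frac43p(x)$ for $|y|\le\frac12$. Thus $m_\psi$ is holomorphic in this strip, with

$$|m_\psi(z)|\lesssim(1+|z|)^3\|\psi\|_p .\tag{5}$$

If $\alpha>1$, two integrations by parts in $p(z)=\frac1{2\pi}\int e^{i\omega z-|\omega|^\alpha}d\omega$ give $|p(x+iy)|\lesssim(1+x^2)^{-1}e^{A|y|^q}$, with $A=A(\alpha)$. Because $\alpha<2$, the integral $\int(1+u^2)^{-2}p(u)^{-1}du$ is finite. By Cauchy–Schwarz, $m_\psi$ is therefore entire and, after enlarging $A$,

$$|m_\psi(z)|\lesssim e^{A|z|^q}\|\psi\|_p .\tag{6}$$

**Heterogeneous instances.** Given $f$ with $\|\nabla f\|\le G/4$, an entry $i$ and a sign $\sigma$, set

$$f_1=\sigma G\langle e_i,w\rangle,\qquad f_2=f_3=-f_1/2,\qquad f_n=\tfrac N{N-3}f\quad(n\ge4).$$

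These losses average to $f$. Given a mean-zero $Y\in[-\lambda,B]$, let each gain be an independent copy of $1+Y/\lambda$ with probability $t$, and $1$ otherwise.

If $|Y|\le\lambda$, then $h\in[0,2]$ and $\mathbb Ee^{h^2/4}\le(1+e)/2$, so the law lies in both classes. For the larger value of $B$ and $t\le K^{-1/8}$, we have $\mathbb Ee^{h^2/4}\le e^{1/4}+te^{1/2}K^{1/32}\le2$, so the law is sub-Gaussian.

The received vector is

$$g=\bar h\,\nabla f(w)+\sigma We_i+\xi,\qquad W=\lambda(2h_1-h_2-h_3),\tag{7}$$

where $\bar h$, the average of $h_4,\dots,h_N$, is independent of $W$. Conditioning on which of the first three gains fluctuate gives, for odd $\psi$,

$$\mathbb Em_\psi(W)=-t\,\mathbb E\Gamma_\psi(Y)+O\big(t^2(1+\|Y\|_\infty)^3\|\psi\|_p\big).\tag{8}$$

**The slope test.** Let $\epsilon$ be small, let $D=\Delta/(8\epsilon)$, and let $a$ be a unit vector. Take $f(w)=\phi(\langle a,w\rangle)$, where $\phi'(x)$ is the projection of $4\epsilon+L(x+D)$ onto $[0,4\epsilon]$. The initial gap is $\Delta/2+8\epsilon^2/L\le\Delta$.

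The gradient equals $4\epsilon a$ while $\langle a,w\rangle\ge-D$. A run that never leaves this half-space has average squared gradient norm $16\epsilon^2$. Therefore $\mathcal E_K(\Psi)\le\epsilon^2$ implies

$$\mathbb P\Big\{\max_{0\le k<K}\sum_{j<k}\langle a,\Psi(X_j+\xi_j)\rangle>D\Big\}\ge\frac{15}{16},\tag{9}$$

where the $X_j$ are independent copies of $X=4\epsilon\bar ha+\sigma We_i$.

### B. Proof of Lemma 1

Assume (2). Then $\hat\rho$ is integrable and absolutely continuous, and $\hat\rho'\in L^s$ for some $s\in(1,2]$. Thus $\rho$ is bounded, and $x\rho(x)\in L^{s/(s-1)}$ by the Hausdorff–Young inequality. Hölder's inequality gives $\rho\in L^1$.

The map $\psi=T_C*\rho$ is odd and $\|\rho\|_1$-Lipschitz, so $|\psi(y)|\le\|\rho\|_1\min\{|y|,C\}$.

Given $w_k$, write $g_{k,i}=U+\xi_{k,i}$, so that $\mathbb EU=\partial_if(w_k)$. Under bounded fading, $|U|\le GH$. Under sub-Gaussian fading, $\mathbb Ee^{U^2/(GH)^2}\le2$ by convexity. In both cases,

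$$\mathbb E\psi(g_{k,i})^2\lesssim\mathbb EU^2+C^{2-\alpha}\lesssim V.$$

Since $m_\psi=T_C*\kappa$, the bias has magnitude $|\mathbb E\beta(U)|$, where

$$\beta(x)=x-m_\psi(x)=\int_{|u|>C}(u-T_C(u))\,\kappa(x-u)\,du .\tag{10}$$

It remains to choose $\kappa$ and $C$ in each case.

*Sub-Gaussian fading.* The standard Gaussian density satisfies (2). The bias is at most $\mathbb E(|U+Z|-C)_+$ for an independent standard normal $Z$. This is at most $1/K$ when $C$ is a large multiple of $\sqrt{\log K}$.

*Bounded fading, $\alpha<1$.* Following Ingham [16], fix $1<\nu<1/\alpha$. Let $\kappa_0$ be the density of a sum of independent uniform variables on $[-j^{-\nu},j^{-\nu}]$, $j\ge1$. It has compact support. At least $\lfloor(|\omega|/2)^{1/\nu}\rfloor$ factors of $\hat\kappa_0(\omega)$ have modulus at most $1/2$, so $\kappa=\kappa_0*\kappa_0$ satisfies (2). For a large constant $C$, (10) vanishes on $[-GH,GH]$.

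*Bounded fading, $\alpha=1$.* For $\kappa\propto e^{-\cosh(x/2)}$, moving the Fourier integral to $\operatorname{Im}z=\pm2$ proves (2). With $C=GH+4\log\log K$, (10) is $O(e^{-(\log K)^2/4})$ on $[-GH,GH]$.

*Bounded fading, $1<\alpha<2$.* By the nontriviality of the Gel'fand–Shilov space $S_{1/q}^{1/\alpha}$ [17], there is a nonzero entire function $\varphi$ with

$$|\varphi(x+iy)|\lesssim e^{-c|x|^q+c'|y|^q}\quad\text{for some }c,c'>0.$$

Let $\kappa$ be the normalized even part of $\varphi(z)\overline{\varphi(\bar z)}$. It obeys a bound of the same form. Shifting the contour and optimizing its height gives $|\hat\kappa|+|\hat\kappa'|\lesssim e^{-c''|\omega|^\alpha}$, and a dilation gives (2).

By (10), $\beta$ is entire, and $|\beta(z)|\le e^{-c_2C^q}$ for $|z|\le c_1C$, with small constants $c_1,c_2>0$. Choose $\zeta_0\in(0,1)$ such that $|\arcsin\zeta|\le c_1$ for $|\zeta|\le\zeta_0$. Cauchy's estimate gives

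$$\beta(C\arcsin\zeta)=\sum_j\beta_j\zeta^j,\qquad|\beta_j|\le\zeta_0^{-j}e^{-c_2C^q}.$$

Let $j_0=\lfloor c_3C^q\rfloor$, and expand

$$Q(x)=\sum_{j\le j_0}\beta_j\sin^j(x/C)=\sum_{|l|\le j_0}Q_le^{ilx/C}.$$

Then $\sum_l|Q_l|\le\sum_{j\le j_0}|\beta_j|$. The correction of Step 3 is the real function

$$\tilde Q(x)=\sum_{|l|\le j_0}Q_l\,e^{|l/C|^\alpha}e^{ilx/C},\tag{11}$$

which satisfies $\tilde Q*p=Q$. Since $(q-1)\alpha=q$,

$$\|\tilde Q\|_\infty\le(j_0+1)\exp\{(c_3\log(1/\zeta_0)+c_3^\alpha-c_2)C^q\}\le1$$

for small $c_3$. Thus $\psi_K=\psi+\tilde Q$ retains the second-moment bound. Its bias on $[-GH,GH]$ is at most

$$|\beta-Q|\le\sum_{j>j_0}\Big(\frac{GH}{\zeta_0C}\Big)^j\le e^{-(c_3/2)C^q\log C}.$$

This is at most $1/K$ when $C^q$ is a large multiple of $\log K/\log\log K$. ∎

### C. Proof of Theorem 1

Assumption 2, Lemma 1 and $\|\nabla f\|\le G$ give

$$\mathbb Ef(w_{k+1})\le\mathbb Ef(w_k)-\eta\,\mathbb E\|\nabla f(w_k)\|^2+\eta G\sqrt d/K+A\eta^2LdV$$

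with $A\lesssim1$. Summing over $k$,

$$\mathcal E_K\le\frac{\Delta}{\eta K}+A\eta LdV+\frac{G\sqrt d}{K}.$$

The stated $\eta$ balances the first two terms, and the third is of lower order. ∎

### D. Proof of Lemma 2

For bounded fading with $\alpha<1$, take $Y=0$ and use (3). We now treat the other cases.

The mean-zero laws on $[-\lambda,B]$ form a convex, weakly compact set. The expression $m_\psi'(0)-\delta^{-1}\mathbb E\Gamma_\psi(Y)$ is continuous and affine in the law of $Y$, and continuous and linear in $\psi$. By the minimax theorem, it suffices to show that every odd $\psi$ with $\|\psi\|_p\le1$ satisfies

$$m'(0)-\gamma/\delta\lesssim V^{-1/2},\qquad\gamma:=\max_Y\mathbb E\Gamma(Y)\ge0,$$

where $m=m_\psi$ and $\Gamma=\Gamma_\psi$. The absolute value in the lemma then follows by replacing $\psi$ with $-\psi$.

We may assume $m'(0)>\gamma/\delta$, so that $\gamma\lesssim\delta$ by (3). We will show $m'(0)\lesssim V^{-1/2}$.

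*Step 1: near-linearity.* Let $u=\sqrt\delta$. For nonzero $x\in[-\lambda,B]$, take the mean-zero law on $\{x,-u\operatorname{sgn}x\}$. It gives

$$u\Gamma(x)+|x|\,\Gamma(-u\operatorname{sgn}x)\le\gamma(u+|x|).$$

Since $\Gamma(0)=\Gamma'(0)=0$, we have $|\Gamma(\pm u)|\lesssim u^2$. Hence $\Gamma(x)\lesssim(1+|x|)\sqrt\delta$.

Put $\beta(x)=m'(0)x-m(x)$, and choose $j_0$ with $2^{j_0}\asymp\delta^{-1/4}$. Telescoping gives

$$2^{j_0}m(2^{-j_0}x)-m(x)=\sum_{j=1}^{j_0}2^{j-1}\Gamma(2^{-j}x).\tag{12}$$

By (3), the left side differs from $\beta(x)$ by at most a constant times $x^22^{-j_0}$. Therefore $\beta(x)\lesssim(1+x^2)\delta^{1/4}$ on $[-\lambda,B]$. As $\beta$ is odd, $|\beta|\lesssim K^{-1/80}$ on $[-\lambda,\lambda]$.

*Step 2: propagation.* We find $R$ with $R^{2-\alpha}\asymp V$ such that $\beta\le1$ on $[R/2,R]$. For sub-Gaussian fading, Step 1 allows $R=B$.

For bounded fading with $\alpha>1$, apply Hadamard's three-circles theorem to $\beta(\frac\lambda2(\zeta+1/\zeta))$ on $1\le|\zeta|\le4R/\lambda$. The inner circle maps onto $[-\lambda,\lambda]$, and the outer circle maps into $|z|\le3R$. Each $x\in[\lambda,R]$ has a preimage in $[1,2R/\lambda]$. By (6),

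$$\log|\beta(x)|\le O(1)+A(3R)^q-\frac{\log2}{\log(4R/\lambda)}\cdot\frac{\log K}{80}.$$

This is negative when $R^q$ is a small multiple of $\log K/\log\log K$.

For bounded fading with $\alpha=1$, (5) shows that $\beta(z)/(z+i)^3$ is bounded by a constant in $|\operatorname{Im}z|<\frac12$. Let $\varpi(z)$ be the harmonic measure of the slit $[-\lambda,\lambda]$ in this strip. The two-constant theorem [18] gives

$$|\beta(x)|\lesssim(1+x)^3K^{-\varpi(x)/80}\qquad(x>\lambda).$$

For $x\ge\lambda+1$, Harnack's inequality on discs of radius $\frac12$ gives $|(\log\varpi)'(x)|\le4$. Hence $\varpi(x)\gtrsim e^{-4x}$. With $R=\frac15\log\log K$, we obtain $|\beta|\lesssim R^3e^{-c(\log K)^{1/5}}=o(1)$ on $[R/2,R]$.

*Step 3: variance.* The interval $[R/2,R]$ has $p$-measure $\gtrsim R^{-\alpha}$. By (4), it contains a point $x$ with $|m(x)|\lesssim R^{\alpha/2}$. At this point, $m'(0)R/2\le m(x)+1$. Hence $m'(0)\lesssim R^{\alpha/2-1}\asymp V^{-1/2}$. ∎

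### E. Proof of Theorem 2

Suppose $\mathcal E_K(\Psi)\le\epsilon^2:=c_0\sqrt{L\Delta dV/K}$. Then $\epsilon$ equals $K^{-1/4}$ up to constants and logarithms. All estimates below are uniform in $\Psi$.

Since $\Psi$ need not have moments, we separate its short and long steps. Let $r=1/(V\log K)$ and $D=\Delta/(8\epsilon)$, and define

$$\bar\Psi=\Pi_{2r}\circ\Psi,\qquad\ell=\min\{\|\Psi-\bar\Psi\|,D\},\qquad v^2=\mathbb E\|\bar\Psi(\xi)\|^2,\qquad b=\mathbb E\ell(\xi).$$

Let $M(\theta)=\mathbb E\bar\Psi(\theta+\xi)$, and let $J$ be its Jacobian at $0$. We use two consequences of (3).

- If $\|\theta\|=o(1)$, the density ratio of $\theta+\xi$ to $\xi$ is $1+o(1)$ uniformly. Moreover, $M(\theta)=M(0)+J\theta+O(v\|\theta\|^2)$ and $\|J\|=O(v)$.
- If $\|\theta\|=O(\sqrt{\log K})$, that ratio is $\tilde O(1)$ and the Jacobian of $M$ is $\tilde O(v)$.

Steps 1–3 use the instance with identical clients, $h\equiv1$ and $\nabla f(w)=L\Pi_r(w)$. Put $u_k=\min\{\|w_k\|,r\}$. Choose $K'\in[K/2,K)$ with $\mathbb Eu_{K'}^2\le3\epsilon^2/L^2$. The average of $\mathbb Eu_k^2$ over $k<K'$ is at most $2\epsilon^2/L^2$.

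Call $w_k$ *inside* if $\|w_k\|\le r$. By Markov's inequality, the probability of being outside is $\tilde O(\epsilon^2)$, both on average over $k<K'$ and at time $K'$. Each of the first three steps averages the expected increments of a bounded function over $k<K'$.

*Step 1: long steps.* Take $\Phi_0(w)=\min\{(\|w\|-r)_+,D\}$. Its increment is at least $\ell$ from inside, and at least $-\|\bar\Psi\|-\ell$ from outside. Hence

$$\tilde O(\epsilon^2D/K)\ge(1-o(1))\,b-\tilde O(\epsilon^2)(v+b).$$

It follows that $b=\tilde O(\epsilon^2v+\epsilon^5)$.

*Step 2: the mean step.* Let $P$ be a nonzero orthogonal projection. Choose a unit vector $a$ in its range with $\langle a,M(0)\rangle=-\|PM(0)\|$, and take $\Phi_1(w)=T_{3r}(\langle a,w\rangle)$. Its increment is at least $-\langle a,\bar\Psi\rangle-\ell$ from inside, and at least $-\|\bar\Psi\|-\ell$ from outside. Hence

$$3r/K'\ge(1-o(1))\|PM(0)\|-\sqrt2\,\epsilon\|PJ\|-\tilde O(\epsilon^2v)-2b.$$

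Thus $\|PM(0)\|\le2\epsilon\|PJ\|+\tilde O(\epsilon^2v+\epsilon^4)$.

*Step 3: the variance of a step.* Take $\Phi_2(w)=r^2\chi(\|Pw\|^2/r^2)$. Here $\chi$ is smooth, $0\le\chi'\le1$, $\chi(x)=x$ on $[0,9]$, and $\chi$ is constant on $[16,\infty)$. The gradient $\nabla\Phi_2(w_k)$ lies in the range of $P$ and has norm at most $8u_k$. The Hessian is $O(1)$. Hence

$$\Phi_2(w_k-\bar\Psi)-\Phi_2(w_k)\ge-\langle\nabla\Phi_2(w_k),\bar\Psi\rangle+\big(1-O(1)\mathbf 1_{\text{outside}}\big)\|P\bar\Psi\|^2 .$$

We next replace $\bar\Psi$ by $\Psi$ on the left. From outside, this costs at most $\ell$. From inside, $\Psi$ is a multiple of $\bar\Psi$ by a factor of at least one, so

$$\|P(w_k-\Psi)\|^2\ge\|P(w_k-\bar\Psi)\|^2-2u_k\|\Psi-\bar\Psi\|.$$

As $0\le\Phi_2\le1$, the cost is then at most $(2u_k+1/D)\ell$. The average expected cost is therefore $O(\epsilon b)$.

The conditional mean of the linear term has modulus at most

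$$8u_k\big(\|PM(0)\|+Lu_k\|PJ\|+O(vu_k^2)\big).$$

Also, $\mathbb E\Phi_2(w_{K'})/K'\le16\,\mathbb Eu_{K'}^2/K'=\tilde O(\epsilon^6)$. Combining these bounds with Steps 1 and 2 gives

$$\mathbb E\|P\bar\Psi(\xi)\|^2\le40\|PJ\|\epsilon^2/L+O(r\epsilon^2v)+\tilde O(\epsilon^5).\tag{13}$$

Taking $P=I$ yields $v=O(\epsilon^2)$, and then $b=\tilde O(\epsilon^4)$.

*Step 4: the required speed.* We now apply the slope test. On the event in (9), the maximal partial sum of $\langle a,\bar\Psi\rangle$ plus the total sum of $\ell$ is at least $D$. Taking expectations and using Doob's inequality,

$$\tfrac{15}{16}D\le K\big(\mathbb E\langle a,M(X)\rangle\big)_++\tilde O(\sqrt Kv+Kb).$$

The last term is $\tilde O(1)=o(D)$. Hence $\mathbb E\langle a,M(X)\rangle\ge D/(2K)$.

Replacing $(a,\sigma)$ by $(-a,-\sigma)$ replaces $X$ by $-X$. Averaging the two inequalities shows that the odd part $M^o$ of $M$ satisfies

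$$\mathbb E\langle a,M^o(4\epsilon\bar ha+\sigma We_i)\rangle\ge D/(2K).\tag{14}$$

With $t=0$, this reads $4\epsilon\,a^\top Ja+O(\epsilon^4)\ge D/(2K)$. Thus every unit vector $a$ satisfies

$$\|J^\top a\|\ge\frac{\Delta}{80\,\epsilon^2K}.\tag{15}$$

*Step 5: the effect of fading.* Take $Y$ from Lemma 2 and $t=K^{-1/8}$. Let $\psi_i$ be the odd part of the function $y\mapsto\mathbb E[\langle a,\bar\Psi(\xi)\rangle\mid\xi_i=y]$, where $\xi_i$ denotes the $i$-th entry of $\xi$. Then

$$\langle a,M^o(xe_i)\rangle=m_{\psi_i}(x),\qquad m_{\psi_i}'(0)=(J^\top a)_i.$$

The variables $\psi_i(\xi_i)$ are the projections of $\langle a,\bar\Psi(\xi)\rangle$ onto mutually orthogonal subspaces of $L^2$. Hence

$$\sum_i\|\psi_i\|_p^2\le s(a)^2:=\mathbb E\langle a,\bar\Psi(\xi)\rangle^2 .$$

Deleting $4\epsilon\bar ha$ from (14) changes its left side by $\tilde O(\epsilon v)$. Using (8) with both signs $\sigma$, we obtain

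$$|\mathbb E\Gamma_{\psi_i}(Y)|=\tilde O\big((\epsilon/t+t)v\big)=\tilde O(K^{-1/8}\epsilon^2).$$

Lemma 2 now gives $\|J^\top a\|\lesssim V^{-1/2}s(a)+\tilde O(K^{-3/40}\epsilon^2)$. By (15), the last term is $o(\|J^\top a\|)$. Therefore

$$s(a)^2\gtrsim V\|J^\top a\|^2 .\tag{16}$$

*Step 6: the dimension.* Order the eigenvalues of the quadratic form $s(\cdot)^2$, and let $s_*^2$ be the $\lceil d/2\rceil$-th. For each $l\le\lceil d/2\rceil$, choose a unit vector with value $s_*^2$ in the span of eigenvectors $l$ and $d+1-l$. On the span of these vectors, $s(a)=s_*\|a\|$.

Let $P$ project onto this span. By (16), $s_*^2\gtrsim V\|PJ\|^2$. By (15), $\|PJ\|\epsilon^2=\Omega(\epsilon^4/V)$, which dominates both error terms in (13). Hence

$$dV\|PJ\|^2\lesssim ds_*^2/2\le41\|PJ\|\epsilon^2/L .$$

Using (15) again gives $\epsilon^4\gtrsim L\Delta dV/K$, with a constant independent of $c_0$. This is a contradiction for small $c_0$. All instances used have convex, $4L$-smooth local losses and a common fading law. ∎

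### F. Proof of Theorem 3

*Upper bound.* Run $w_{k+1}=\Pi_\varrho(w_k-\eta_k\psi_K(g_k))$ with $\eta_k=1/(\mu(k+2))$, and let $E_k=\mathbb E\|w_k-w^*\|^2$. For $k<K$, strong convexity and Lemma 1 give

$$E_{k+1}\le(1-2\mu\eta_k)E_k+\frac{4\eta_k\varrho\sqrt d}K+O(\eta_k^2V)\le\frac k{k+2}E_k+\frac{O(V)}{(k+2)^2}.$$

Induction yields $E_K=O(V/K)$. By Assumption 2,

$$\|\nabla f(w)\|^2\le2L(f(w)-f(w^*))\le L^2\|w-w^*\|^2,$$

so $\hat w=w_K$ attains the rate.

*Lower bound.* Let $\epsilon^2=c_0V/K$, and define $f_\pm$ by $\nabla f_\pm(w)=\mu\Pi_\varrho(w)\pm\epsilon e_1$. Use (7) with $i=1$ and $\sigma=\pm$, taking $Y$ from Lemma 2 and $t=\epsilon/\delta=\tilde O(K^{-9/20})$. Both instances are admissible and have the same fading law.

Reveal $\bar h$ in every round. The server can then subtract $\bar h\mu\Pi_\varrho(w)$, so its queries do not affect what it learns. Its information about the sign consists of $K$ independent copies of

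$$\big(\bar h,\ \pm(\epsilon\bar h+W)+\langle e_1,\xi\rangle\big).$$

Given $\bar h$, let $p_\pm$ be the two densities of the second component. They are mirror images. Both are at least $p/2$, because $\epsilon\bar h=o(1)$ and $\mathbb P(W=0)=1-o(1)$. Hence

$$\mathrm{KL}(p_+\|p_-)\le2\int\frac{(p_+-p_-)^2}p=8\sup_{\psi\text{ odd},\ \|\psi\|_p\le1}\big|\mathbb E[m_\psi(\epsilon\bar h+W)\mid\bar h]\big|^2 .$$

By (3) and (8), the conditional expectation equals

$$\epsilon\big(m_\psi'(0)-\delta^{-1}\mathbb E\Gamma_\psi(Y)\big)+\epsilon(\bar h-1)m_\psi'(0)+\tilde O(t^2).$$

Since $\mathbb E(\bar h-1)^2=\tilde O(t)$, Lemma 2 bounds the total divergence by a constant times

$$K\epsilon^2/V+\tilde O(K\epsilon^2t+Kt^4)=c_0+o(1).$$

For small $c_0$, Pinsker's inequality puts the two output laws within total variation $1/2$.

At every $w$, we have $\|\nabla f_+(w)\|^2+\|\nabla f_-(w)\|^2\ge2\epsilon^2$. One of the two instances therefore has expected error at least $\epsilon^2/2$. ∎

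### G. Proof of Theorem 4

Let $\epsilon^2$ be the error of MAC. We may assume that $\epsilon$ is below a small constant. We show that $K=\Omega(\epsilon^{-(10+3\alpha)/(2+\alpha)})$, with constants independent of $\eta$ and $C$. All losses below depend only on the first entry of the model.

Let $\xi_-\le\xi_+$ be the two middle order statistics of the other $d-1$ interference entries. For a signal $xe_1$, the first entry of the MAC step is $\eta Z_x$, where $Z_x$ is the projection of $x+\langle e_1,\xi\rangle$ onto $[\xi_--C,\xi_++C]$. The function $m(x)=\mathbb EZ_x$ is odd, bounded and 1-Lipschitz.

Since $d\ge7$, we have $\mathbb P(|\xi_\pm|>u)=O(u^{-3\alpha})$. The variable $Z_x$ differs from $T_C(x+\langle e_1,\xi\rangle)$ by at most $\max|\xi_\pm|$, and it is at least as large in modulus when $\xi_-\le0\le\xi_+$. Thus, for bounded $x$ and $\eta\le1$, both $\mathbb E\min\{\eta^2Z_x^2,1\}$ and $\mathbb E\min\{\eta^2Z_x^2,\eta|Z_x|\}$ are $\Theta(S)$, where

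$$S=\eta^2\min\{C,1/\eta\}^{2-\alpha}.$$

*Step 1: stability.* Take identical clients, $h\equiv1$ and $f'(w)=T_G(Lw)$. If $\eta>1$, each step has length $\Omega(1)$ with probability $\Omega(1)$, which forces $\epsilon=\Omega(1)$. So $\eta\le1$.

Let $\Phi(w)=1-e^{-w^2}$. The remainder $\Phi(w-z)-\Phi(w)+z\Phi'(w)$ and its derivative in $w$ are both $O(\min\{z^2,|z|\})$. Comparing with $w=0$ shows that the remainder is at least

$$\tfrac12\min\{z^2,1\}-O(|f'(w)|)\min\{z^2,|z|\}.$$

Also, $|\Phi'(w)\,m(f'(w))|=O(f'(w)^2)$. Summing the expected increments of $\Phi$ gives $1\ge K\big(\Omega(S)-O(\epsilon S)-O(\eta\epsilon^2)\big)$. Hence

$$KS=O(K\eta\epsilon^2+1).\tag{17}$$

*Step 2: speed.* Apply (9) with $a=e_1$, $i=1$ and $|Y|\le\lambda$. Write $\bar m=\mathbb Em(4\epsilon\bar h+\sigma W)$. Splitting the increments at modulus one and applying Doob's inequality gives $D=O(K\eta\bar m_++\sqrt{KS}+KS)$. By (17),

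$$1/\epsilon=O\big(K\eta(\bar m_++\epsilon^2)\big).\tag{18}$$

Without fading, $\bar m\le4\epsilon$. Then (18) and (17) give

$$K\eta\epsilon^2=\Omega(1),\qquad\eta\min\{C,1/\eta\}^{2-\alpha}=O(\epsilon^2).\tag{19}$$

In particular, $\eta=O(\epsilon^2)$. If some test has $\bar m\le0$, then (18) gives $K=\Omega(\epsilon^{-5})$, which is stronger than the claim. We may therefore assume $\bar m>0$ in every test. Using both signs $\sigma$, it follows that $|\mathbb Em(W)|\le4\epsilon$ in every test.

*Step 3: the threshold must be large.* Suppose that, for some threshold $C$, $\mathbb Em(W)$ vanished in every test. By (8), $\Gamma(x)=2m(x)-m(2x)$ would then be affine on $[-\lambda,\lambda]$, and hence zero there. By (12), $m$ would be linear near $0$. This is impossible, because $m$ is bounded, is analytic by (6), and has $m'(0)>0$.

By continuity and compactness, $\sup_{\text{tests}}|\mathbb Em(W)|$ is bounded away from zero on each interval $\sqrt2G\le C\le C_0$. For small $\epsilon$, the threshold therefore exceeds any prescribed constant $C_0$.

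As $C\to\infty$, uniformly for bounded $x$,

$$m'''(x)=\mathbb E\big[p'(\xi_++C-x)-p'(\xi_--C-x)\big]=-(c+o(1))\,C^{-2-\alpha}$$

with $c>0$. Here we used dominated convergence on the event $\max|\xi_\pm|\le C/2$. Its complement contributes $O(C^{-3\alpha})=o(C^{-2-\alpha})$.

Choose a fixed unit-mean fading law on $[0,2]$ with nonzero third central moment. Then $\mathbb EW=0$ and $\mathbb EW^3=6\lambda^3\,\mathbb E(h-1)^3\ne0$. Taylor's formula gives $|\mathbb Em(W)|=\Omega(C^{-2-\alpha})$, so $C=\Omega(\epsilon^{-1/(2+\alpha)})$.

Substituting in (19) yields $\eta=O(\epsilon^{2+(2-\alpha)/(2+\alpha)})$, and therefore

$$K=\Omega\big(1/(\eta\epsilon^2)\big)=\Omega\big(\epsilon^{-(10+3\alpha)/(2+\alpha)}\big).\qquad∎$$
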